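# The Critical Width of Overfitted Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how wide a two-layer ReLU network must be before the function it converges to resembles the interpolant of the neural tangent kernel (NTK). Let $\lambda$ be the least eigenvalue of the NTK Gram matrix. We first show that, at a given sample size, a width of order $\lambda^{-4}$ suffices for every design on $\mathbb R$. We then consider data with two inputs at distance $\delta\asymp\lambda$ and prove that: $i)$ for every width $m\gg\delta^{-2}$, gradient flow fits the data and the network kernel converges uniformly to the NTK; $ii)$ there is an explicit critical width $m_\star\asymp\lambda^{-4}$, above which the trained network is bounded and below which it has size $1/\delta$ and an explicit limiting shape. Finally, for i.i.d. uniform inputs and any fixed sample size $n\ge2$, the expected excess risk of the overfitted network grows at least like $\sqrt m$, although that of the NTK interpolant is finite.

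## 1. Introduction

Neural networks are often trained until they fit noisy labels exactly. Much of what is known about such networks comes from the neural tangent kernel of Jacot et al. [8]. When the width is large, the weights hardly move [4, 6], and training is close to kernel regression [1, 11].

Lai, Xu, Chen and Lin [10] carried out this program on $\mathbb R$. They proved that the least eigenvalue $\lambda$ of the Gram matrix is comparable to the smallest gap between inputs. They showed that the neural network kernel (NNK), the network function and the excess risk converge to their NTK counterparts, uniformly in time, as $m\to\infty$. For equally spaced inputs they deduced that the overfitted network is nearly a linear interpolation, so its risk neither vanishes nor blows up.

These theorems hold for a sufficiently large width, depending on the data. It is natural to hope that they hold as soon as the weights and the kernel stop moving, that a width polynomial in the sample size serves all designs, or that the risks converge in expectation. In this paper we show that all three hopes are false, and that one pair of nearby inputs is enough to see why.

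### 1.1 Contributions

*• The exact critical width.* For data with two nearby inputs, in any dimension, we find the width $m_\star$ at which the trained network passes from size $1/\lambda$ to size $O(1)$, including its constant (Theorem 3.2). With Theorem 3.1, this shows that $\lambda^{-4}$ is the optimal dependence on $\lambda$ in the approximation results of [10] on $\mathbb R$.

*• A second lazy regime.* For $\lambda^{-2}\ll m<m_\star$, the weights barely move and the NNK converges uniformly to the NTK. Yet the network converges to a different interpolant, which we compute.

*• The expected risk diverges with the width.* For $n$ i.i.d. uniform inputs on $[0,1]$ and $m\ge\mathrm{poly}(n)$, the expected excess risk is at least $\sqrt m/\mathrm{poly}(n)$. For the NTK interpolant it is $O(\log n)$ (Theorem 4.2).

### 1.2 Related works

The factor $\lambda^{-4}$ appears in the sufficient conditions for zero training loss of Du et al. [6] and Song and Yang [16]. Munteanu et al. [14] reduced it to $\lambda^{-2}$ for a differently scaled network, and gave lower bounds on the width needed to fit the data. These results concern the training points, whereas our lower bound concerns the predictions of a network that does fit the data. Boix-Adserà and Littwin [3] found tight conditions for the NTK approximation of models with Lipschitz Jacobian, a class that excludes ReLU networks.

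Inconsistency of NTK interpolation is studied in [7, 12], and the distinction between tempered and catastrophic overfitting is due to [13]. The closest work is that of Joshi, Vardi and Srebro [9]. They showed that nearby inputs make the *minimum-norm* ReLU interpolant on $\mathbb R$ overfit catastrophically, with infinite expected risk, and warned that grid designs such as that of [10] can hide this. Their estimator is defined variationally and lies outside the kernel regime. Ours is the output of lazy gradient flow, and its infinite-width limit is well behaved.

Williams et al. [18] observed that ReLU kinks accumulate at data points. Our continuation and path-length arguments follow [6, 15], and the decomposition of the kernel in Appendix A is from [10].

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X=[-1,1]^d$. For $x\in\mathcal X$ put $z=(x,1)$, with matching subscripts. The excess risk is $\mathcal E(f)=\int(f-f_\star)^2d\mu$, where $f_\star$ is a bounded regression function and $\mu$ is the input law.

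As in [10], the network is
$$f_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^{2m}a_r(v_r\cdot z)_++b,\qquad\theta_r=(a_r,v_r).$$
At initialization $\theta_1,\dots,\theta_m$ are independent standard Gaussian vectors, $\theta_{r+m}=(-a_r,v_r)$ and $b=0$. Given $n$ data points, let $u_j=y_j-f_\theta(x_j)$. The gradient flow of $\frac12|u|^2$ is
$$\dot a_r=\frac1{\sqrt m}\sum_ju_j(v_r\cdot z_j)_+,\qquad\dot v_r=\frac{a_r}{\sqrt m}\sum_ju_js_{rj}z_j,\qquad\dot b=\sum_ju_j,\tag{1}$$
where $s_{rj}(t)\in[0,1]$ is a subgradient of $(\cdot)_+$ at $v_r\cdot z_j$. This is the flow of [10] with time rescaled by $n$.

An absolutely continuous function has derivative zero almost everywhere on its zero set, so the chain rule holds for any choice of subgradients. With $f_t=f_{\theta(t)}$ and the NNK $K_t(x,x')=\nabla f_t(x)\cdot\nabla f_t(x')$, we therefore have, for almost every $t$,
$$\dot f_t(x)=\sum_jK_t(x,x_j)u_j,\qquad\frac{d}{dt}|u|^2=-2|\dot\theta|^2.\tag{2}$$
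Solutions exist [2, Chapter 2] and are global by (2). Our results hold for every solution.

## 2. Neural tangent kernel on twin data

For $\theta=(a,v)$ and $w\in\mathbb R^{d+1}$, define
$$\phi_\theta(x,w)=\mathbf 1\{v\cdot z>0\}\,(v\cdot w,\;aw),\qquad k(x,w;x',w')=2\,\mathbf E\,\phi_\theta(x,w)\cdot\phi_\theta(x',w'),$$
with $\theta$ standard Gaussian. If $\psi$ is the angle between $z$ and $z'$, the formulas of [5] give
$$k(x,z;x',w)=\frac2\pi(\pi-\psi)\,z\cdot w+\frac{|z|\sin\psi}{\pi|z'|}\,z'\cdot w.\tag{3}$$
This is Lipschitz in $x$ and $x'$. The NTK is $K(x,x')=1+k(x,z;x',z')$. For distinct inputs $X$, put $\mathbf K=K(X,X)$ and
$$f_t^{\mathtt{NTK}}(x)=K(x,X)\mathbf K^{-1}(I-e^{-t\mathbf K})y,\quad\lambda=\lambda_{\min}(\mathbf K),\quad\Lambda=\sup_{x\in\mathcal X}|\mathbf K^{-1}K(X,x)|.$$
In particular, $\|f_t^{\mathtt{NTK}}\|_\infty\le\Lambda|y|$.

**Definition (Twin data).** Let $n\ge2$. Fix distinct *base points* $x_1,\dots,x_{n-1}\in\mathcal X$, with $x_1$ in the interior. Fix a unit vector $e\in\mathbb R^d$, identified with $(e,0)\in\mathbb R^{d+1}$. The inputs are
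$$x_\pm=x_1\pm\delta e/2,\qquad x_2,\dots,x_{n-1}.$$
The labels are $y_\pm,y_2,\dots,y_{n-1}$, with $\Delta=y_+-y_->0$.

The limit of the network is built from the following objects. Put $\phi_0(\theta)=\phi_\theta(x_1,e)$ and $k_0(x)=k(x,z;x_1,e)$. For $i\ge1$, put $\phi_i(\theta)=\phi_\theta(x_i,z_i)$ and $k_i(x)=K(x,x_i)$. Let
$$M_{ij}=\mathbf 1\{i,j\ge1\}+2\,\mathbf E\,\phi_i\cdot\phi_j,\qquad0\le i,j\le n-1,$$
so that $M_{ij}=k_j(x_i)$ for $i\ge1$. Define $\beta$ by $\beta_0=1$ and $(M\beta)_i=0$ for $i\ge1$, and set
$$\Psi=\sum_{i=0}^{n-1}\beta_ik_i,\qquad\kappa_0=\beta^{\mathsf T}M\beta.$$
Thus $\Psi$ is $k_0$ minus its NTK interpolant at the base points. None of these objects depends on $\delta$ or on the labels.

**Proposition 2.1.**

$i)$ *$M$ is positive definite, and $\Psi$ does not vanish identically on any neighborhood of $x_1$.*

$ii)$ *For twin data, $\lambda\asymp\delta$ and $\Lambda=O(1)$ as $\delta\to0$.*

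$iii)$ *If $d=1$, there is an absolute constant $C$ such that $\|f^{\mathtt{NTK}}_\infty\|_\infty\le C\max_j|y_j|$ for all distinct inputs and all labels. In particular $\Lambda\le C$.*

The proof is in Appendix A. By $ii)$, the twins do no harm to NTK regression.

## 3. The network follows the NTK only beyond a critical width

We start with an upper bound on the required width.

**Theorem 3.1.** *There is $C=C(d)$ with the following property. Take any $n$ distinct inputs, labels with $|y|\ge1$, and $Q\ge1$. If $\sqrt m\ge CQn^{3/2}|y|/\lambda^2$, then with probability at least $1-C/Q$,*
$$\sup_{t\ge0}\|f_t-f_t^{\mathtt{NTK}}\|_\infty\le\frac{CQ(1+\Lambda)\,n^{3/2}|y|^2}{\lambda^2\sqrt m}.$$

For twin data, let $e^\perp$ be the projection of $e$ onto $z_1^\perp$. Define the *critical width*
$$m_\star=\Big(\frac{\pi|z_1|\Delta}{|e^\perp|^2\delta^2}\Big)^2.$$
For $d=1$ this is $m_\star=\pi^2(1+x_1^2)^3\Delta^2/\delta^4$.

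We need one more constant. Let $\nu=(2\pi|z_1|^2)^{-1/2}$. For $s\in\{0,1\}$, put
$$D_s(v)=z_1\cdot\Big(s(\beta_1z_1+e)+\sum_{i\ge2}\beta_i\mathbf 1\{v\cdot z_i>0\}z_i\Big).$$
With $v$ standard Gaussian on $z_1^\perp$, set
$$\kappa_1=\nu\sum_{s=0}^1\mathbf E\big((v\cdot e)D_s(v)\big)_+,\qquad\kappa=\kappa_0+\kappa_1>0.$$

**Theorem 3.2 (Critical width).** *Fix the base points, direction and labels of twin data. Let $\delta\to0$ and $m\delta^2\to\infty$, with $\sqrt{m/m_\star}\to\rho\in[0,\infty]$. All limits below are in probability.*

$i)$ *With probability tending to one, the flow converges to a network $f_\infty$ that interpolates the data. Moreover,*
$$\sup_{t,r}\frac{|\theta_r(t)-\theta_r(0)|}{|\theta_r(0)|}\to0,\qquad\sup_{t,x,x'}|K_t(x,x')-K(x,x')|\to0.$$

$ii)$ *Uniformly on $\mathcal X$,*
$$\delta f_\infty\to\frac\Delta\kappa\,(1-\rho)_+\,\Psi.$$

$iii)$ *If $\rho>1$, then $\sup_t\|f_t\|_\infty$ is bounded in probability. If $\rho=\infty$, then $\sup_t\|f_t-f_t^{\mathtt{NTK}}\|_\infty\to0$.*

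Both theorems are proved in Appendix B. Suppose that $\mu$ has a positive density near $x_1$. Then $\mathcal E(f_\infty)\asymp\lambda^{-2}$ when $m\sim0.99\,m_\star$, while $\mathcal E(f_\infty)=O_{\mathbf P}(1)$ when $m\sim1.01\,m_\star$. Below the critical width, the kernel convergence of [10, Proposition 3.3] holds. The convergence of functions and risks in [10, Proposition 3.2 and Theorem 3.1] fails there by an unbounded amount.

For example, take $d=1$ and only the two inputs $\pm\delta/2$. Then $\beta=(1,0)$, $\kappa=2$ and $m_\star=\pi^2\Delta^2/\delta^4$, and
$$\delta f_\infty(x)\to\Delta(1-\rho)_+\;x\Big(1-\frac{|\arctan x|}\pi\Big).$$
The error is thus spread over the whole domain.

## 4. The generalization performance of overfitted networks on $\mathbb R$

In this section $d=1$ and $\mu$ is uniform on $[0,1]$. The proofs are in Appendix C.

### 4.1 No polynomial width serves all designs

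**Theorem 4.1.** *There is an absolute constant $A$ with the following property. Let $\Gamma\ge2$. Consider twin data whose base points lie in $[0,1]$ and are $1/\Gamma$-separated, with $x_1\in[\frac14,\frac34]$ and $n,|y|,1/\Delta\le\Gamma$. If*
$$\Gamma^A\delta^{-2}\le m\le\Gamma^{-A}\delta^{-4},$$
*then with probability at least $1-A\sqrt\delta$ the flow converges to an interpolant with $\int_0^1f_\infty^2\ge\Gamma^{-A}\delta^{-2}$.*

Given any $m\ge n^{3A}$, take an equally spaced design and split one middle node into twins at distance $\delta=(n^A/m)^{1/2}$. Under Gaussian label noise, $\Gamma=n$ is admissible with probability tending to one. The excess risk is then at least of order $m/n^{2A}$. So the linear interpolation theorem [10, Theorem 4.2] does not extend to all designs at any width that is a fixed large power of $n$.

### 4.2 The expected risk diverges with the width

**Theorem 4.2.** *Let the $x_j$ be i.i.d. uniform on $[0,1]$, and let $y_j=f_\star(x_j)+\varepsilon_j$ with independent $\varepsilon_j\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. There is $B$, depending only on $\sigma$ and $\sup|f_\star|$, such that for all $n\ge2$ and $m\ge n^B$,*
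$$\mathbf E\Big[\liminf_{t\to\infty}\mathcal E(f_t)\Big]\ge\frac{\sqrt m}{n^B},\qquad\text{whereas}\qquad\mathbf E\,\mathcal E(f_\infty^{\mathtt{NTK}})\le B\log n.$$
*The expectation is over the data and the initialization, for any measurable choice of solutions of (1).*

Hence the convergence of risks in [10, Theorem 3.1] cannot be strengthened to convergence in expectation, for any $n\ge2$.

## 5. Why lazy training departs from the NTK

We give an informal account of the proof. The NTK separates the twins using the neurons whose kinks lie between them. There are about $m\delta$ such neurons. In the linearized model, each can contribute any amount to $f(x_+)-f(x_-)$.

In the network, each contributes only about $\delta/\sqrt m$ before its kink is pushed out of the gap. Together they supply an amount of order $\sqrt m\,\delta^2$, and the precise value is $\rho\Delta$.

If $\rho<1$, the rest must come from a slope of order $1/\delta$ produced by the whole network. This requires each weight to move by only $1/(\delta\sqrt m)$, so training remains lazy. The resulting function is a multiple of $\Psi$. During this motion further kinks drift into the gap and are pushed across it, which accounts for $\kappa_1$.

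Two random inputs are at distance about $\delta$ with probability of order $\delta$, and the risk is then of order $\delta^{-2}$. Taking $\delta\approx m^{-1/2}$ gives Theorem 4.2.

## 6. Discussion and conclusion

We showed that $\lambda^{-4}$ is the width at which an overfitted network on $\mathbb R$ is guaranteed to follow NTK regression. Small weight changes and uniform convergence of the kernel do not suffice.

Theorem 3.2 is for a fixed sample size, and we have not optimized $A$ and $B$. The divergence in Theorem 4.2 comes from rare samples. A typical uniform sample has smallest gap of order $n^{-2}$, which suggests that overfitting becomes catastrophic with high probability below $m\asymp n^8$. We have not proved this, since it requires the analysis of many interacting pairs.

## Appendix A. Proof of Section 2

*Proof of Proposition 2.1 $i)$.* For $\alpha\in\mathbb R^n$, put $b_1=\alpha_1z_1+\alpha_0e$ and $b_i=\alpha_iz_i$ for $i\ge2$. Then
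$$\alpha^{\mathsf T}M\alpha\ge2\,\mathbf E|g(v)|^2,\qquad g(v)=\sum_{i\ge1}\mathbf 1\{v\cdot z_i>0\}\,b_i.\tag{4}$$
The hyperplanes $z_i^\perp$ are distinct, and $g$ jumps by $\pm b_i$ across $z_i^\perp$. So $g=0$ almost everywhere forces every $b_i=0$, and hence $\alpha=0$.

On the line $x=x_1+te$, the angle between $z$ and $z_1$ is $|\vartheta(t)|$, with $\vartheta$ smooth, $\vartheta(0)=0$ and $\vartheta'(0)>0$. Let $w=\beta_1z_1+e\ne0$. By (3), near $t=0$ the function $\Psi$ is a smooth function minus $\operatorname{sign}(t)H(t)/\pi$, where
$$H(t)=2\vartheta\,z\cdot w-|z|\sin\vartheta\;z_1\cdot w/|z_1|.$$
If $z_1\cdot w\ne0$, then $H'(0)\ne0$. Otherwise $H=2t\vartheta|w|^2$, and $H''(0)\ne0$. In both cases $\Psi$ is not $C^2$ at $x_1$. ∎

*Proof of $ii)$.* Replace evaluation at $x_+$ by the difference of the evaluations at $x_+$ and $x_-$. Since $K$ is Lipschitz, this fixed change of basis turns $\mathbf K$ into
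$$\begin{pmatrix}g_\delta&O(\delta)\\O(\delta)&M'+O(\delta)\end{pmatrix},\qquad M'=(M_{ij})_{i,j\ge1}.$$
Here $g_\delta=2\mathbf E|\phi_\theta(x_+,z_+)-\phi_\theta(x_-,z_-)|^2=O(\delta)$. Also $g_\delta$ is at least twice the probability that $v\cdot z_+$ and $v\cdot z_-$ have opposite signs. So $g_\delta\asymp\delta$, and $\lambda\asymp\delta$.

After dividing the first row by $\delta$, the matrix has a bounded inverse. The same operations turn $K(X,x)$ into a bounded vector. Hence $\Lambda=O(1)$. ∎

*Proof of $iii)$.* Let $x_1<\dots<x_n$ and $\max_j|y_j|=1$. By [10, Appendix B], $K=G+R$, where
$$G(x,x')=1-|x-x'|/\pi,\qquad R(x,x')=4\,\mathbf E(v\cdot z)_+(v\cdot z')_+,$$
and $G$ is positive definite on intervals of length at most $\pi$.

Put $\alpha=G(X,X)^{-1}y$, $S=\sum\alpha_j$, and $g=\sum\alpha_jG(\cdot,x_j)$ on $\mathbb R$. Then $g$ is the linear interpolant on $[x_1,x_n]$ and has slopes $\pm S/\pi$ outside. The identities
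$$y_1+y_n=S\Big(2-\frac{x_n-x_1}\pi\Big),\qquad\pi(y_n-y_1)=2\sum\alpha_jx_j-S(x_1+x_n)$$
give $|S|+|\sum\alpha_jx_j|\le C$. Hence $|g(x)|\le C(1+|x|)$. For $v=(w,c)$ with $w\ne0$,
$$2\sum\alpha_j(wx_j+c)_+=w\sum\alpha_jx_j+cS+\pi|w|\big(S-g(-c/w)\big)=O(|v|).$$
So $h=\sum\alpha_jR(\cdot,x_j)$ has norm at most $C$ in the reproducing kernel Hilbert space of $R$. Since $K-R$ is positive semi-definite, the same holds in that of $K$.

Let $I$ denote NTK interpolation, an orthogonal projection in the latter space. Since $g+h=\sum\alpha_jK(\cdot,x_j)$ is its own interpolant, $f^{\mathtt{NTK}}_\infty=g+(h-Ih)$. Both terms are bounded on $\mathcal X$ by an absolute constant. ∎

## Appendix B. Proof of Section 3

### B.1 Initialization and the proof of Theorem 3.1

**Lemma B.1.** *Let $0<\gamma_0\le1$. With probability at least $1-C(d)/(\gamma_0\sqrt m)$, the initial weights satisfy, for all $x,x'\in\mathcal X$, all $\gamma>0$ and all unit vectors $w,w'$,*
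$$\frac1m\sum_r|\theta_r|^2\,\mathbf 1\{|v_r\cdot z|\le\gamma|\theta_r|\}\le C(d)(\gamma+\gamma_0),\tag{5}$$
$$\Big|\frac1m\sum_r\phi_{\theta_r}(x,w)\cdot\phi_{\theta_r}(x',w')-k(x,w;x',w')\Big|\le\gamma_0.\tag{6}$$

*Proof.* Each sum is twice an average of $m$ i.i.d. terms, with envelope $C|\theta|^2$. The subgraphs of these functions are defined by boundedly many quadratic inequalities, so they form VC classes.

By [17, Theorems 2.6.7 and 2.14.1], for such a class the expected supremum of the deviation from the mean is at most $C/\sqrt m$ times the $L^2$ norm of the envelope. Apply Markov's inequality. The mean in (5) is at most $C\gamma$, because $\theta/|\theta|$ is independent of $|\theta|$ and its coordinates have bounded densities. ∎

Call this event $\Omega(\gamma_0)$. Taking $\gamma=|z|$ in (5) gives $m^{-1}\sum|\theta_r(0)|^2\le C$.

We say that $\theta$ is *$\gamma$-close* if $|\theta_r-\theta_r(0)|\le\gamma|\theta_r(0)|$ for all $r$. In that case only neurons with $|v_r(0)\cdot z|\le C\gamma|\theta_r(0)|$ can change their activation at $x$. So for $\gamma_0\le\gamma\le1$, (5) and (6) give
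$$\theta(t)\text{ is }\gamma\text{-close}\quad\Longrightarrow\quad\sup_{x,x'}|K_t(x,x')-K(x,x')|\le C\gamma.\tag{7}$$

*Proof of Theorem 3.1.* Let $\gamma=C_1Q\sqrt n|y|/(\lambda\sqrt m)$, with $C_1$ large. Since $\lambda\le C$, the event $\Omega(\gamma)$ has probability at least $1-C/Q$.

While $\theta(t)$ is $\gamma$-close, (7) gives $\|K_t(X,X)-\mathbf K\|\le Cn\gamma\le\lambda/2$, so $|u(t)|\le|y|e^{-\lambda t/2}$. Also $|\dot\theta_r|\le C\sqrt{n/m}\,|u|\,|\theta_r(0)|$. Integrating shows that $\theta(t)$ is $\gamma/2$-close. By continuity, these bounds hold for all $t$.

Put $U=\int_0^tu$ and $\epsilon=n\gamma|y|/\lambda$. By (2) and (7),
$$f_t(x)=K(x,X)U+O(\epsilon),\qquad|y-u-\mathbf KU|\le C\epsilon.$$
The NTK residual $u^{\mathtt{NTK}}=e^{-t\mathbf K}y$ satisfies
$$\tfrac d{dt}(u-u^{\mathtt{NTK}})=-\mathbf K(u-u^{\mathtt{NTK}})+(\mathbf K-K_t(X,X))u,$$
so $|u-u^{\mathtt{NTK}}|\le C\epsilon$. Since $f_t^{\mathtt{NTK}}(x)=K(x,X)\mathbf K^{-1}(y-u^{\mathtt{NTK}})$, we obtain $\|f_t-f_t^{\mathtt{NTK}}\|_\infty\le C(1+\Lambda)\epsilon$. ∎

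### B.2 The flow on twin data

Let $\Gamma\ge2$ bound $n$, $|y|$, $1/\Delta$ and $1/\lambda_{\min}(M)$. In this subsection, $C$, $1/c$ and all implied constants are bounded by powers of $\Gamma$ whose exponents depend only on $d$. Put
$$\eta=\frac1{\delta\sqrt m},\qquad\tau=\delta^2\sqrt m=\frac\delta\eta,\qquad\xi=\eta+\delta.$$
We assume $\xi\le c$ and work on $\Omega(\eta\sqrt\delta)$, which has probability at least $1-C(d)\sqrt\delta$.

Change the residual coordinates to
$$q=\tfrac12(u_+-u_-),\qquad p_0=\delta q,\qquad p_1=u_++u_-,\qquad p_i=u_i\ \ (i\ge2).$$
Then
$$|u|^2=2q^2+\tfrac12p_1^2+\sum_{i\ge2}p_i^2.\tag{8}$$
Dropping the index $r$, equation (1) gives $|\dot a|\le C|p||v|/\sqrt m$ and
$$\dot v=\frac a{\sqrt m}\Big[\sum_{i\ge2}p_is_iz_i+p_1\frac{s_+z_++s_-z_-}2+p_0\frac{s_++s_-}2e\Big]+\frac a{\sqrt m}\,q(s_+-s_-)z_1.\tag{9}$$
We call the last term the *singular* velocity and the rest of $\dot\theta_r$ the *regular* velocity. The regular velocity is at most $C|p||\theta_r|/\sqrt m$. The singular velocity vanishes unless the neuron is *in the gap*, meaning $|v\cdot z_1|\le\delta|v\cdot e|/2$.

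**Lemma B.2.** *The flow is $C\xi$-close at all times and converges to an interpolant. Moreover,*
$$|\dot\theta|\ge c|p|,\qquad\int_0^\infty|p|^2\le C,\qquad\int_t^\infty|p|\le\frac{C|u(t)|}\delta.\tag{10}$$

*Proof.* Let $\gamma\ge\xi$ be a small constant, and consider the maximal time interval on which the flow is $\gamma$-close. Suppose that a neuron has $|v_r(0)\cdot z_i|>C\gamma|\theta_r(0)|$ for all $i\ge1$. Then it keeps its activations and stays out of the gap, so
$$\dot\theta_r=m^{-1/2}\sum_{i\ge0}p_i\phi_i(\theta_r).\tag{11}$$
Summing over these neurons and the outer bias, (5) and (6) give
$$|\dot\theta|^2\ge p^{\mathsf T}Mp-C\gamma|p|^2\ge c|p|^2.$$
By (8), $|p|\ge c\delta|u|$. Thus (2) gives $-\frac d{dt}|u|=|\dot\theta|^2/|u|\ge c\delta|\dot\theta|$ while $u\ne0$. Together with (2), this proves (10) on our interval. It also shows that $|u|$ decays exponentially and that the path has finite length.

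By (10), the regular velocity of a neuron has integrated norm at most $C\eta|\theta_r(0)|$. The singular displacement up to time $t$ is a multiple of $z_1$. It is acquired between the first and the last time in $[0,t]$ at which the neuron is in the gap, and at both times $|v\cdot z_1|\le\delta|\theta_r(0)|$. Taking the inner product of (9) with $z_1$ and integrating between these times bounds the singular displacement by $C\xi|\theta_r(0)|$.

So the flow is $C\xi$-close. Since $C\xi<\gamma$, the interval is $[0,\infty)$. ∎

Lemma B.2 and (7) prove Theorem 3.2 $i)$. If $\rho=\infty$, then $\tau\to\infty$, and the remaining claims follow from Proposition 2.1 $ii)$ and Theorem 3.1 with $Q=\sqrt\tau$. From now on we assume $\tau\le\Gamma$.

Let $\chi_r(t)\in[0,1]$ be the fraction of the segment $[x_-,x_+]$ on which neuron $r$ is active. Define
$$P(t)=\int_0^tp,\qquad J=\delta P_0,\qquad F(t)=\frac1{\eta m}\sum_ra_r(0)\,(v_r(0)\cdot e)\,\big(\chi_r(t)-\chi_r(0)\big).$$
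By (10), $|P|\le C/\delta$.

**Lemma B.3.** *Uniformly in $t\ge0$ and on $\mathcal X$,*
$$\delta P=J\beta+O(\xi),\qquad\delta f_t=J\Psi+O(\xi),\tag{12}$$
$$\Delta-2q=\kappa_0J+F+O(\xi).\tag{13}$$

*Proof.* Fix $x$. Call a neuron exceptional if $|v_r(0)\cdot z'|\le C\xi|\theta_r(0)|$ for some $z'\in\{z,z_1,\dots,z_{n-1}\}$. By (5), the exceptional neurons have $\sum|\theta_r(0)|^2\le Cm\xi$. By Lemma B.2, they change $f_t(x)$ by $O(\sqrt m\,\xi^2)$.

The other neurons obey (11), so
$$\theta_r(t)-\theta_r(0)=m^{-1/2}\sum_iP_i\phi_i(\theta_r(0))+O(\eta\xi|\theta_r(0)|).$$
Their outputs at $x$ are fixed quadratic forms in $\theta_r$. Expand these, add the exceptional neurons back into the linear term, and use (6) and $b=\sum_{i\ge1}P_i$. This gives
$$f_t(x)=\sum_iP_ik_i(x)+O(\sqrt m\,\xi^2+\xi|P|).$$
Since $\delta\sqrt m\,\xi=1+\tau$, the error is $O(\xi/\delta)$.

At the data points $|f_t|\le2|y|$, and the $k_i$ are Lipschitz. Hence $\delta(MP)_i=O(\xi)$ for $i\ge1$. Inverting $(M_{ij})_{i,j\ge1}$ gives (12).

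Next,
$$\Delta-2q=f_t(x_+)-f_t(x_-)=\frac\delta{\sqrt m}\sum_ra_r(v_r\cdot e)\chi_r,$$
and this vanishes at $t=0$. It therefore equals
$$F+\frac\delta{\sqrt m}\sum_r\big[a_r(t)\,v_r(t)\cdot e-a_r(0)\,v_r(0)\cdot e\big]\chi_r(t).$$
For a nonexceptional neuron, the summand is $\phi_0(\theta_r(0))\cdot(\theta_r(t)-\theta_r(0))+O(\xi^2|\theta_r(0)|^2)$. The same computation as before shows that the second term is $\delta(MP)_0+O(\xi)=\kappa_0J+O(\xi)$. ∎

For $0<\epsilon\le\Delta/4$, let $T_\epsilon$ be the first time at which $|u|\le\epsilon$.

**Lemma B.4.** *If $\xi\le c\epsilon^3$, then $q\ge\epsilon/4$ on $[0,T_\epsilon]$, so $J$ is increasing there. Moreover,*
$$|J(\infty)-J(T_\epsilon)|\le C\epsilon,\qquad|F(t)|\le C\Big(\tau+\sqrt\delta+\delta\int_0^t|p|\Big).\tag{14}$$

*Proof.* If $t\le T_\epsilon$ and $|q|\le\epsilon/2$, then $|p|^2\ge\epsilon^2/2$ by (8). By (10), such times have total measure at most $C/\epsilon^2$. By (2), (7) and the Lipschitz continuity of $K$, we have $|\dot q|\le C\xi$. Since $q(0)=\Delta/2$, it follows that $q\ge\epsilon/2-C\xi/\epsilon^2\ge\epsilon/4$.

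The first bound in (14) follows from (10). If $\chi_r(t)\ne\chi_r(0)$, the neuron has been in the gap, and until then its velocity was regular. Hence
$$|v_r(0)\cdot z_1|\le C\Big(\delta+m^{-1/2}\int_0^t|p|\Big)|\theta_r(0)|.\tag{15}$$
Now (5) gives the second bound. ∎

### B.3 Proof of Theorem 3.2 $ii)$ and $iii)$

Let $\rho<\infty$. Then $\tau\to\tau_0=\rho\Delta\pi|z_1|/|e^\perp|^2$. In particular $\delta=O(\eta)$ and $m^{-1/2}=\eta\delta=o(\delta)$.

**Lemma B.5.** *Fix $\epsilon$ and let $\bar J=J(T_\epsilon)$. Then*
$$F(T_\epsilon)\le\rho\Delta+\kappa_1\bar J+o_{\mathbf P}(1).$$
*On the event $\{\bar J\ge\epsilon\}$, equality holds up to $o_{\mathbf P}(1)$.*

*Proof.* Fix $\omega\in(0,1)$, and write $(a,v)$ for the initial weights of a neuron. Call the neuron *typical* if $|(a,v)|\le1/\omega$ and if $|a|$, $|v\cdot e|$ and $|v\cdot z_i|$ for $i\ge2$ are all at least $\omega$. In Steps 1–3, constants may depend on $\epsilon$ and $\omega$, and estimates are uniform over typical neurons and $t\le T_\epsilon$.

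*Step 1: the motion of one neuron.* By Lemma B.2, the signs of $a(t)$, $v(t)\cdot e$ and $v(t)\cdot z_i$ for $i\ge2$ never change. Put
$$\zeta=\operatorname{sign}(a\,v\cdot e),\qquad Y(t)=\zeta\,v(t)\cdot z_1,\qquad W(t)=\tfrac\delta2|v(t)\cdot e|.$$
Let $W=W(0)$ and $W'=\inf_tW(t)$. Both $W(t)$ and $W'$ are $(1+o(1))W$. The gap is $|Y|\le W(t)$.

Let $\tilde\chi$ be $\frac12+\frac{Y}{2W(t)}$ clipped to $[0,1]$. It equals $\chi$ if $\zeta=1$ and $1-\chi$ if $\zeta=-1$. So the neuron contributes $|a\,v\cdot e|\,(\tilde\chi(t)-\tilde\chi(0))/(\eta m)$ to $F$.

Let $s=\mathbf 1\{\zeta=-1\}$, the common value of $s_\pm$ when $Y<-W(t)$. Define
$$Z(t)=\frac\zeta{\sqrt m}\int_0^ta(t')\,z_1\cdot\Big(s(p_1z_1+p_0e)+\sum_{i\ge2}p_is_iz_i\Big)dt'.$$
By (10) and (12),
$$Z(t)=\eta\big(J(t)\,\zeta aD_s(v)+o(1)\big).\tag{16}$$
When $Y<W(t)$, one of $s_\pm$ equals $s$, and the other differs from it by $\iota=|s_+-s_-|$. Also $(s_+-s_-)\,v\cdot e\ge0$. So (9) and $q\ge\epsilon/4$ give
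$$\sqrt m(\dot Y-\dot Z)=\iota\,|a(t)|\big(q|z_1|^2+O(|p|)\big)\ge c\iota-C|p|^2.$$
Together with $\int|p|^2\le C$ and $\sqrt m|\dot Z|\le C|p|$, this has three consequences.

- (a) $Y=Y(0)+Z$ until the first time that $Y\ge-W(t)$.
- (b) $Y\ge Y(0)+Z-C/\sqrt m$ until the first time that $Y\ge W(t)$.
- (c) On a time interval of length $l$ where $|Y|<W(t)$, the increment of $Y$ is at least $(cl-C)/\sqrt m$.

By (c), a neuron with $-W+\omega\eta/2\le Y<W'$ cannot fall to $-W'$. It reaches $W'$ within time $l_0=C\delta\sqrt m$, unless $T_\epsilon$ comes first. Again by (c), once $Y\ge W'$ we have $Y\ge W'-C/\sqrt m$ at all later times up to $T_\epsilon$, and so $\tilde\chi=1-o(1)$.

*Step 2: which neurons cross the gap.* Let $V=(\zeta aD_s(v))_+$. Suppose that $Y(0)<-W-\eta(\bar JV+\omega)$. Since $0\le J(t)\le\bar J$, (a) and (16) show that the neuron never reaches the gap. Thus $\tilde\chi(T_\epsilon)=0$.

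Now suppose that $Y(0)\ge-W-\eta(\bar JV-\omega)$ and $\bar J\ge\epsilon$. We have $\dot J\le C\delta^2$ and $\delta^2l_0\to0$. So $T_\epsilon>l_0$ and $J(T_\epsilon-l_0)=\bar J-o(1)$.

If $V=0$, the neuron starts above $-W+\omega\eta/2$. If $V>0$, then by (b) and (16) it reaches either this level or $W'$ by time $T_\epsilon-l_0$. In both cases Step 1 gives $\tilde\chi(T_\epsilon)=1-o(1)$.

*Step 3: summation.* Put
$$S(j,h)=\frac1{\eta m}\sum_{\text{typical}}|a\,v\cdot e|\Big(\mathbf 1\{Y(0)\ge-W-\eta(jV+h)\}-\tilde\chi(0)\Big).$$
For bounded $j$ and $h$, only neurons with $|v\cdot z_1|\le C\eta$ contribute to $S$ or to the typical part of $F$. By (5), their total weight $(\eta m)^{-1}\sum|a\,v\cdot e|$ is bounded. Step 2 therefore shows that the typical part of $F(T_\epsilon)$ is at most $S(\bar J,\omega)$. If $\bar J\ge\epsilon$, it is also at least $S(\bar J,-\omega)-o(1)$.

Grouping the neurons into mirrored pairs shows that $S(j,h)$ has variance $O(1/(\eta m))\to0$. To find its mean, note that $v\cdot z_1$ has density $\nu$ at zero and is independent of the projection of $v$ onto $z_1^\perp$. For fixed $W$ and $V$, the bracket integrates over $Y(0)\in\mathbb R$ to $W+\eta(jV+h)$. Rescaling $v\cdot z_1$ by $\eta$ and using dominated convergence gives
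$$S(j,h)\to2\nu\,\mathbf E\Big[\mathbf 1_{\text{typical}}\,|a\,v\cdot e|\Big(\frac{\tau_0|v\cdot e|}2+jV+h\Big)\Big]\tag{17}$$
in probability, where now $v$ is standard Gaussian on $z_1^\perp$. Since $S$ is monotone in $j$, the convergence is uniform for bounded $j$. So we may take $j=\bar J$.

*Step 4: letting $\omega\to0$.* By (15), the atypical part of $F$ is at most
$$\frac1{\eta m}\sum_{\text{atypical}}|\theta_r(0)|^2\,\mathbf 1\{|v_r(0)\cdot z_1|\le C\eta|\theta_r(0)|\}$$
in absolute value, with $C$ independent of $\omega$. The upper limit of its mean is at most $C\,\mathbf E[|(a,v)|^3\mathbf 1_{\text{atypical}}]$, with $v$ Gaussian on $z_1^\perp$. This tends to zero with $\omega$, because none of $e,z_2,\dots,z_{n-1}$ is parallel to $z_1$.

It remains to evaluate (17) with $h=0$ and without the indicator. The first term is $\nu\tau_0\sqrt{2/\pi}\,|e^\perp|^2=\rho\Delta$. For the second, $|a\,v\cdot e|\,V=a^2\big((v\cdot e)D_s(v)\big)_+$, and $s$ is uniform on $\{0,1\}$ given $v$ and $|a|$. So the second term is $\kappa_1j$. ∎

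*Proof of $ii)$.* We have $|q(T_\epsilon)|\le\epsilon$. By (13) and Lemma B.5,
$$\kappa\bar J\ge\Delta(1-\rho)-2\epsilon-o_{\mathbf P}(1),$$
and either $\bar J<\epsilon$ or $\kappa\bar J\le\Delta(1-\rho)+o_{\mathbf P}(1)$. Since $\bar J\ge0$, (14) gives
$$|J(\infty)-\Delta(1-\rho)_+/\kappa|\le C\epsilon+o_{\mathbf P}(1),$$
with $C$ independent of $\epsilon$. Let $\epsilon\to0$ and use (12). ∎

*Proof of $iii)$.* Let $1<\rho<\infty$, so that $\eta\asymp\delta$. By (12), $f_t=P_0\Psi+O(1)$. It suffices to bound $N(t)=\delta\int_0^t|q|$, which dominates $|P_0(t)|$. All statements below hold with probability tending to one.

Since $\rho>1$, we can fix $\omega$ so that the limit of $S(0,-\omega)$ in (17) exceeds $\Delta$. Put $N_0=4\tau_0/\omega^2$. We claim that $N(T_\epsilon)<N_0$ for each fixed $\epsilon$.

Suppose instead that $N(t_1)=N_0$ for some $t_1\le T_\epsilon$. Then $t_1\le4N_0/(\epsilon\delta)$, so $\int_0^{t_1}|p|\le C\sqrt{t_1}=O(\delta^{-1/2})$. Up to time $t_1$, the regular velocity of a typical neuron therefore has integrated norm $o(\delta)$. The singular velocity can only increase $Y$.

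Consider a typical neuron with $Y(0)\ge-W+\omega\eta$. If it stayed below $W'$ up to time $t_1$, it would remain strictly inside the gap. It would then advance by at least $(1-o(1))\,\omega N_0\eta\ge3\delta/\omega>2W$, which is impossible. Hence $\tilde\chi(t_1)=1-o(1)$ for all these neurons, and $F(t_1)\ge S(0,-\omega)-o(1)$. But (13), with $q,J\ge0$, gives $F(t_1)\le\Delta+o(1)$. This contradiction proves the claim.

Let $T'\le\infty$ be the first time at which $N=N_0+1$. For a small $\alpha>0$, consider the neurons whose initial weights satisfy
$$\alpha\le|a|\le2\alpha,\qquad|v|\le2/|e^\perp|,\qquad|v\cdot e|\ge1,\qquad|v\cdot z_1|\le\delta/8.$$
Their number is of order $m\delta$. By (9) and (10), up to time $T'$ each changes $v\cdot z_1$ by at most $C\alpha\eta(N_0+1)$. Fix $\alpha$ so that this is at most $\delta/8$. These neurons then stay strictly inside the gap, and (9) gives
$$\sqrt m\,|\dot v|\ge|a(t)|\,(|q|-C|p|).$$
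Sum over them and use $|\dot\theta|\ge c|p|$ and (8). We get $|\dot\theta|^2\ge c'\delta|u|^2$ on $[0,T')$, with $c'>0$ independent of $\epsilon$.

So $|u(t)|\le\epsilon e^{-c'\delta(t-T_\epsilon)}$ on $[T_\epsilon,T')$, and $N\le N_0+\epsilon/c'$ there. Choosing $\epsilon<c'$ forces $T'=\infty$. ∎

## Appendix C. Proof of Section 4

*Proof of Theorem 4.1.* The lines $z_i^\perp$ cut the plane into sectors of angle at least $1/(2\Gamma)$. The function $g$ in (4) is constant on each sector and jumps by $\pm b_i$. Hence
$$\alpha^{\mathsf T}M\alpha\ge\frac c\Gamma\max_i|b_i|^2\ge\frac{c'}{\Gamma^2}|\alpha|^2,$$
with absolute constants. So Section B.2 applies, and from here on $C$ and $1/c$ denote fixed powers of $\Gamma$. In particular $|\beta|\le C$. The hypothesis on $m$ gives $\delta,\eta,\tau\le\Gamma^{-A/2}$, which meets every smallness condition below when $A$ is large.

Differentiating (3) gives, away from the base points,
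$$\Psi''(x)=\frac4{\pi(1+x^2)^2}\Big(\sum_{i\ge1}\beta_i|x-x_i|-e\operatorname{sign}(x-x_1)\Big),\qquad e=\pm1.$$
The bracket has a jump of size $2$ at $x_1$ and is $C$-Lipschitz on each side. So on some interval of length $l\ge c$, adjacent to $x_1$ and free of base points, $\Psi''$ has constant sign and modulus at least $1/10$. A function with this property has squared $L^2$ norm at least an absolute multiple of $l^5$. Hence $\|\Psi\|_{L^2[0,1]}\ge c$.

Let $T=T_{\Delta/4}$. By Lemma B.4, $J(T)\ge\delta^2T\Delta/16$. By (10),
$$\delta\int_0^T|p|\le C\delta\sqrt T\le C\sqrt{J(T)}.$$
Now (13) and (14) give
$$\Delta/2\le C\big(J(T)+\sqrt{J(T)}+\tau+\sqrt\delta+\xi\big),$$
so $J(T)\ge c$. Take $\epsilon\le\Delta/4$ to be a sufficiently high power of $1/\Gamma$. Lemma B.4 gives $J(\infty)\ge J(T)-C\epsilon\ge c/2$. Finally, (12) yields
$$\delta\|f_\infty\|_{L^2[0,1]}\ge J(\infty)\|\Psi\|_{L^2[0,1]}-C\xi\ge\Gamma^{-A/2}.\qquad∎$$

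*Proof of Theorem 4.2.* Here constants depend only on $\sigma$ and $\sup|f_\star|$. The NTK bound follows from Proposition 2.1 $iii)$ and $\mathbf E\max_jy_j^2\le C\log n$.

Let $\Gamma=C_0n^2$, with $C_0$ large, and let $\delta_0=\Gamma^{A/2}/\sqrt m$. With probability at least $c\delta_0$, the first two inputs have their midpoint in $[\frac14,\frac34]$ and their distance $\delta$ in $[\delta_0,2\delta_0]$.

Given these two inputs, a union bound shows that the midpoint and the other inputs are $1/\Gamma$-separated with probability at least $\frac12$. Given all inputs, the first two labels differ by at least $1$ with probability at least $c$. By Markov's inequality, $|y|>\Gamma$ has probability at most $c/2$.

So with probability at least $c'\delta_0$, the sample is a twin data set as in Theorem 4.1, with $e$ oriented so that $\Delta>0$. The condition on the width holds once $m\ge16\Gamma^{3A}$. For $B$ large and $m\ge n^B$, with conditional probability at least $\frac12$,
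$$\mathcal E(f_\infty)\ge\tfrac12\Gamma^{-A}(2\delta_0)^{-2}-\sup|f_\star|^2\ge\frac m{16\,\Gamma^{2A}}.$$
The expected risk is therefore at least $c''\sqrt m\,\Gamma^{-3A/2}\ge\sqrt m/n^B$. ∎
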